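# Cube-Root Composition for Differential Privacy on Compressible Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Running $k$ mechanisms that are each $\gamma$-differentially private costs about $\gamma\sqrt k$ in privacy, and in general this cannot be avoided. We show that the exponent drops to $1/3$ when the $k$ databases describe the same identified people and each is *compressible*, meaning that it has probability at least $e^{-d}$ under a public model.

We construct a curator that handles any $k$ adaptively chosen pure $\gamma$-differentially private mechanisms with finite domains and ranges. It is $(\varepsilon,\delta)$-differentially private on all inputs, for
$$\varepsilon=O\big(\gamma\,(kd)^{1/3}\log^{2/3}(1/\delta)+\gamma\, d\log(1/\delta)\big),$$
provided this is at most 1. On compressible inputs, with probability $1-\delta$, every answer is drawn from a distribution within a constant factor of the requested one. The bound is optimal up to a constant factor when $\log k\lesssim d\lesssim\sqrt{k/\log(1/\delta)}$ and $\delta\le(\varepsilon/k)^2$.

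The same technique applies to privately learning $k$ concepts from one set of examples, with both features and labels protected. For every class $H$ over a finite domain $X$, in the realizable case and at constant accuracy and $\varepsilon$, we show that $k^{1/3}\cdot\mathrm{polylog}(k,|H|,|X|,1/\delta)$ examples suffice. The previous general bound grew as $\sqrt k$. The exponent $1/3$ matches a lower bound of Bun, Nissim and Stemmer.

## 1 Background and Summary of Results

**Composition.** Dwork, Rothblum and Vadhan [7] proved that $k$ adaptively chosen $\gamma$-differentially private mechanisms together incur a privacy loss of about $\gamma\sqrt{k\log(1/\delta)}$. This analysis is essentially tight for the mechanisms as given [12]. For $k$ unrestricted attributes, no other mechanism does better either [4, 20].

The same paper showed that a curator who coordinates its answers can do far better when all the queries concern *one* database. This saving, like those in [11, 19], comes from the bounded description length of the data. It disappears when every round brings a new database, because the description length then grows linearly in $k$.

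**Learning Many Concepts.** Bun, Nissim and Stemmer [3] studied a basic instance of this situation. Each person has a feature vector and $k$ labels, each label is determined by an unknown concept, and all $k$ concepts must be learned privately. Their general upper bounds grow as $\sqrt k$, and they showed that this is necessary for agnostic learning. In the realizable case they proved a lower bound of $\tilde\Omega(k^{1/3})$ for threshold functions. To our knowledge, the gap between $k^{1/3}$ and $k^{1/2}$ has remained open even for thresholds.

**Summary of Results.** We show that coordination gives a polynomial saving even when every round brings new information, as long as each round brings little of it. Throughout, $L=\ln(3/\delta)$.

*A Cube-Root Composition Theorem.* Suppose that all $k$ databases have one row for each of the same $n$ people. Suppose also that each has probability at least $e^{-d}$ under a public model, or is close to a database that does. For example, if an attribute is determined by public features through an unknown concept from a class of VC dimension $\nu$, then $d=O(\nu\log n)$. Different databases may be related arbitrarily.

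Theorem 4.1 gives a curator that simulates any $k$ pure $\gamma$-differentially private mechanisms at total cost $O(\gamma(kdL^2)^{1/3}+\gamma dL)$, when this is at most 1. This improves on $\gamma\sqrt{kL}$ whenever $d\ll\sqrt{k/L}$. Compressibility is needed only for accuracy: privacy holds even if the models are wrong.

*Optimality.* For $d\le\sqrt{k/L}$, it follows that $k$ low-sensitivity queries on compressible databases can each be answered with error $O((kdL^2)^{1/3}/\varepsilon)$, with constant probability per query. Theorem 5.2 proves a matching lower bound, in all four parameters, in the range given in the abstract.

*Learning.* Theorem 6.1 protects the features as well as the labels. It gives a proper, online learner for $k$ realizable concepts from any class $H$ over a finite domain $X$. At constant accuracy and confidence, it uses
$$O\Big(k^{1/3}\cdot\log(k|H|)\cdot(L+\log|X|)^{1/6}\sqrt L\,/\,\varepsilon\Big)$$
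examples once $k\ge L+\log|X|$. For thresholds on a domain of size $\mathrm{poly}(k)$, with constant $\varepsilon$ and inverse-polynomial $\delta$, the sample complexity is therefore $\tilde\Theta(k^{1/3})$.

*Technique.* When a database is compressible, most of its rows can be predicted from the others. We arrange for each answer to depend appreciably on only about $d$ people, ignoring factors of $L/\varepsilon$. We cannot know in advance who they are, and they may be the same people in every round. The curator therefore performs occasional random *audits*, which name people according to their influence, and it retires anyone who is named too often.

If $m$ people may be retired, each person bears the cost of about $kd/m$ rounds. A $\gamma$-private mechanism tolerates the loss of $m\approx1/\gamma$ rows. The total privacy loss is then about $\gamma\sqrt{kd\gamma}$, which is constant for $\gamma\approx(kd)^{-1/3}$.

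*Scope.* The curator slightly alters the distribution of each answer, so there is no conflict with [12]. It enumerates the model and the output space, so it is efficient only when these are small. We do not treat base mechanisms that are only approximately private. Further related work is discussed in Appendix A.

## 2 Preliminaries and Definitions

A database is a tuple $x\in\mathcal X^n$, whose row $j$ belongs to person $j$. Two databases are *adjacent* if they differ in at most one row. All data universes and output sets are finite, and we assume exact sampling from explicitly given distributions. We write $M(y\mid x)$ for the probability that mechanism $M$ outputs $y$ on input $x$.

Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(B)\le e^\varepsilon Q(B)+\delta$ and $Q(B)\le e^\varepsilon P(B)+\delta$ for every event $B$.

**Definition 2.1** (Differential Privacy [6]). A mechanism is *$(\varepsilon,\delta)$-differentially private* if its output distributions on adjacent databases are $(\varepsilon,\delta)$-close. If $\delta=0$, it is *(pure) $\varepsilon$-differentially private*.

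We use two standard facts.

* **Group privacy.** On databases that differ in $g$ rows, the outputs of an $(\varepsilon,\delta)$-differentially private mechanism are $(g\varepsilon,\ \delta e^{g\varepsilon}/\varepsilon)$-close.
* **Triangle inequality.** For $\varepsilon\le1$, two distributions that are each $(\varepsilon/2,\delta/3)$-close to a third are $(\varepsilon,\delta)$-close to each other.

A pure differentially private mechanism has the same support on all inputs. We take its output set to be that support.

**Definition 2.2** (Models). A *model* is a probability distribution $\pi$ on $\mathcal X^n$. Given parameters $d,\varepsilon,\delta$, a database $x$ *fits* $\pi$ if it differs in at most $dL/\varepsilon$ rows from some $v$ with $\pi(v)\ge e^{-d}$.

In particular, every member of a set of size at most $e^d$ fits the uniform distribution on that set.

## 3 Composition with Audits

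### 3.1 Modeling Composition

We use the composition experiment of [7] with two changes. The mechanisms are submitted to a stateful curator, and the databases are linked: the row that differs belongs to the same person in every round.

**Linked $k$-fold Composition Experiment $b$.** The adversary names a person $j$. Then, for $i=1,\dots,k$:

1. The adversary outputs a $\gamma$-differentially private mechanism $M_i$, a model $\pi_i$, and databases $x_i^0,x_i^1$ that agree outside row $j$.
2. The curator receives $(M_i,\pi_i,x_i^b)$, and the adversary sees everything that the curator publishes.

The curator is not told $j$. It is *$(\varepsilon,\delta)$-differentially private* if every adversary's views in Experiments 0 and 1 are $(\varepsilon,\delta)$-close. By averaging, it suffices to consider deterministic adversaries. For non-adaptive inputs, this is ordinary differential privacy for a table with $n$ rows and $k$ columns.

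### 3.2 A Charging Lemma

Let $P$ and $Q$ be two laws, with the same support, for a finite transcript $(o_1,\dots,o_T)$. The *privacy loss* of step $t$ is
$$Z_t=\ln\frac{P(o_t\mid o_{<t})}{Q(o_t\mid o_{<t})}.$$
Suppose that the second moment of each loss is dominated by the chance of an event that can happen only $s$ times. Then the transcript costs no more than $s$ composed steps. This is a variant of the charging arguments in [5, 10, 13], and we prove it in Appendix B.

**Lemma 3.1.** *Let $0<\varepsilon\le1$, $1\le L\le s$, and $b\le\varepsilon/(14\sqrt{sL})$. Let $\chi_t\in\{0,1\}$ be a function of $(o_1,\dots,o_t)$, with $\sum_t\chi_t\le s$ always. Suppose that, conditioned on every prefix $o_{<t}$,*
$$|Z_t|\le b\qquad\text{and}\qquad \mathbb E_Q[Z_t^2]\le b^2\cdot\Pr_Q[\chi_t=1].$$
*Then $P$ and $Q$ are $(\varepsilon,e^{-L})$-close.*

### 3.3 Audited Draws

Both of our algorithms are built from the following step.

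**Definition 3.2** (Audited Draw). Let $\rho$ be a distribution on a finite set $V$, let $F:Y\times V\to(0,\infty)$, and let $\theta\ge1$. Define
$$W_\rho(y)=\sum_v\rho(v)F(y,v),\qquad K_\rho(y)\propto W_\rho(y)^{1/\theta},\qquad \rho^y(v)=\frac{\rho(v)F(y,v)}{W_\rho(y)}.$$
The procedure $\mathsf{Draw}(\rho,F,\theta)$ publishes $y\sim K_\rho$. Then, with probability $\theta^{-2}$, it performs an *audit*: it publishes independent samples $v\sim\rho$ and $v'\sim\rho^y$.

In our applications $F$ is public. Each person affects $\rho$ by multiplying the weight of the candidates that contradict their row by $e^{-\beta}$. The next lemma bounds the resulting privacy loss by the chance that an audit exposes a disagreement about that person. It holds for every $\rho$ and $F$.

**Lemma 3.3.** *Let $a:V\to\{0,1\}$, $0<\beta\le1/10$, and $\tilde\rho\propto\rho\, e^{-\beta a}$. Let $P$ and $Q$ be the laws of $\mathsf{Draw}(\tilde\rho,F,\theta)$ and $\mathsf{Draw}(\rho,F,\theta)$, and let $Z=\ln(P/Q)$. Then $|Z|\le12\beta$ and*
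$$\mathbb E_Q[Z^2]\le(12\beta)^2\cdot\Pr_Q[\text{there is an audit and }a(v)\ne a(v')].$$

*Proof.* Let $\phi(t)=\ln(1-t+te^{-\beta})$ for $t\in[0,1]$. Then $\phi(0)=0$, $\phi(1)=-\beta$, and $|\phi'|\le e^\beta-1\le2\beta$. Put $p=\Pr_\rho[a=1]$ and $p_y=\Pr_{\rho^y}[a=1]$. Given $y$ and an audit,
$$\Pr_Q[a(v)\neq a(v')]=(p-p_y)^2+p(1-p)+p_y(1-p_y).\tag{1}$$
We split $Z$ into three parts, one for each term of (1).

First, $W_{\tilde\rho}(y)=W_\rho(y)\,e^{\phi(p_y)-\phi(p)}$. So the loss from $y$ is
$$Z^{(1)}=g(y)-\ln\mathbb E_{K_\rho}[e^g],\qquad g(y)=\frac{\phi(p_y)-\phi(p)}{\theta}.$$
We have $|g(y)|\le2\beta|p_y-p|/\theta\le1$, and hence $|\ln\mathbb E e^g|\le2\,\mathbb E|g|$. It follows that $|Z^{(1)}|\le6\beta$ and
$$\mathbb E[(Z^{(1)})^2]\le10\,\mathbb E[g^2]\le40\beta^2\theta^{-2}\,\mathbb E[(p-p_y)^2].$$

Next, in an audit, the loss from $v$ is $Z^{(2)}=\phi(a(v))-\phi(p)$. Since $\tilde\rho^{\,y}\propto\rho^ye^{-\beta a}$, the loss from $v'$ is $Z^{(3)}=\phi(a(v'))-\phi(p_y)$. Both are at most $2\beta$ in absolute value, and both are zero when there is no audit. Thus
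$$\mathbb E[(Z^{(2)})^2]\le4\beta^2\theta^{-2}p(1-p),\qquad \mathbb E[(Z^{(3)})^2]\le4\beta^2\theta^{-2}\,\mathbb E[p_y(1-p_y)].$$
Now $|Z|\le10\beta$, and the second claim follows from $Z^2\le3\sum_l(Z^{(l)})^2$ and (1). ∎

## 4 Cube-Root Composition

**The Setup.** In round $i$ the curator receives a $\gamma$-differentially private mechanism $M_i$, a model $\pi_i$, and a database $x_i$. It must publish an answer whose distribution is close to that of $M_i(x_i)$.

**Overview.** The curator never runs $M_i$ on $x_i$. It forms a posterior $\rho$ over candidate databases, penalizing each mismatch with $x_i$ by a factor $e^{-\beta}$, where $\beta$ is much larger than $\gamma$. If $x_i$ fits the model, the posterior concentrates within $O(d/\beta)$ rows of $x_i$. At that distance $M_i$ barely distinguishes the candidates.

The answer is drawn from a power mean of the distributions $M_i(\cdot\mid v)$, with exponent $\theta=\beta/2\gamma$. This exponent limits any one person's influence to $O(\gamma)$. By Lemma 3.3, the influence is much smaller for people on whom the candidates agree. Audits find the remaining people.

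**Notation.** Each person has a public count of *strikes*. A person is *active* while this count is below $s$, and is *retired* afterwards. We write $v^\circ$ for the database $v$ with every retired row replaced by a fixed element of $\mathcal X$.

> **Audited Composition**$(\gamma,\varepsilon,\delta)$
>
> Set $s=\lceil L\rceil$, $\beta=\varepsilon/(500L)$ and $\theta=\beta/(2\gamma)$. All strike counts start at zero.
>
> For $i=1,\dots,k$, on input $(M_i,\pi_i,x_i)$:
>
> 1. Let $\mathrm{err}(v)$ be the number of active people on whom $v$ and $x_i$ differ. Let $\rho(v)\propto\pi_i(v)\,e^{-\beta\,\mathrm{err}(v)}$.
> 2. Let $F(y,v)=M_i(y\mid v^\circ)^\theta$, and run $\mathsf{Draw}(\rho,F,\theta)$. The answer is $y$. Denote its distribution $K_\rho$ by $K_i$.
> 3. If there was an audit, give a strike to every active person $j$ with $v_j\ne v'_j$.
>
> **Figure 1: Audited Composition**

**Theorem 4.1** (Cube-Root Composition). *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon,\delta,\eta\le1$ and $d\ge1$, and suppose that*
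$$\varepsilon\ \ge\ C\gamma\left(\Big(\frac{kdL^2}{\eta}\Big)^{1/3}+\frac{dL}{\eta}\right).$$

1. *If every $x_i$ fits $\pi_i$, then with probability at least $1-\delta$, for all rounds $i$ and outputs $y$,*
$$e^{-\eta}M_i(y\mid x_i)\le K_i(y)\le e^{\eta}M_i(y\mid x_i).$$
*The mechanisms, models and databases may be chosen adaptively.*
2. *The curator of Figure 1 is $(\varepsilon,\delta)$-differentially private under linked $k$-fold composition, whether or not the databases fit their models.*

The distribution $K_i$ is determined before the $i$-th answer is drawn. So if each $M_i(x_i)$ gives a bad answer with probability at most $\xi$, then the curator's $i$-th answer is bad with probability at most $e^\eta\xi+\delta$. Some answer is bad with probability at most $e^\eta k\xi+\delta$.

*Proof of Theorem 4.1.* Put $D=2d$. For $C=12000$, the hypothesis gives
$$\theta\ge 6D/\eta\ge1\qquad\text{and}\qquad\theta^3\ge 8Dk/(\eta L).\tag{2}$$

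**Accuracy.** We bound the distortion within one round, and then the number of retired people.

**Claim 4.2.** *Fix a round in which $x_i$ fits $\pi_i$. Then $K_i(y)/M_i(y\mid x_i^\circ)\in[e^{-D/\theta},e^{D/\theta}]$ for all $y$. Moreover, $\mathbb E[e^{\beta\,\mathrm{err}(v)/2}]\le e^D$ when $v$ is drawn from $\rho$ or from any $\rho^y$.*

*Proof.* The databases $v^\circ$ and $x_i^\circ$ differ in exactly $\mathrm{err}(v)$ rows. Since $M_i$ is $\gamma$-differentially private and $\theta\gamma=\beta/2$,
$$R(y,v):=\frac{F(y,v)}{F(y,x_i)}\in\big[e^{-\beta\,\mathrm{err}(v)/2},\ e^{\beta\,\mathrm{err}(v)/2}\big].$$
Define
$$T_0=\sum_v\pi_i(v)e^{-\beta\,\mathrm{err}(v)},\qquad T_y=\sum_v\pi_i(v)e^{-\beta\,\mathrm{err}(v)}R(y,v).$$
Both are at most 1. Some $v$ has $\pi_i(v)\ge e^{-d}$ and $\tfrac32\beta\,\mathrm{err}(v)\le\tfrac32\beta dL/\varepsilon\le d$, so both are at least $e^{-D}$.

The first assertion follows because $K_i(y)\propto M_i(y\mid x_i^\circ)\,T_y^{1/\theta}$. For the second,
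$$\mathbb E_{\rho^y}\big[e^{\beta\,\mathrm{err}/2}\big]=\frac1{T_y}\sum_v\pi_i(v)\,e^{-\beta\,\mathrm{err}(v)/2}R(y,v)\le\frac1{T_y}\le e^D,$$
and the same calculation with $R=1$ applies to $\rho$. ∎

**Claim 4.5.** *With probability at least $1-\delta$, the number $m$ of people ever retired satisfies*
$$m\le\frac{4D}{\beta L}\Big(\frac{2k}{\theta^2}+L\Big).$$

*Proof.* Let $J_i$ be the number of strikes given in round $i$, and condition on the past. In an audit, $J_i\le\mathrm{err}(v)+\mathrm{err}(v')$. The samples $v,v'$ are independent given $y$, so Claim 4.2 yields $\mathbb E[e^{\beta J_i/2}\mid\text{audit}]\le e^{2D}$. By Jensen's inequality, $\mathbb E[e^{\beta J_i/4D}\mid\text{audit}]\le e$.

Audits have probability $\theta^{-2}$, so $\mathbb E[e^{\beta J_i/4D}]\le1+2\theta^{-2}$. Multiplying over rounds and applying Markov's inequality, we get
$$\sum_iJ_i\le\frac{4D}\beta\Big(\frac{2k}{\theta^2}+L\Big)$$
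except with probability $e^{-L}\le\delta$. Each retired person has received $s\ge L$ strikes. ∎

By group privacy, $M_i(y\mid x_i^\circ)$ and $M_i(y\mid x_i)$ differ by a factor of at most $e^{\gamma m}$. Since $\gamma=\beta/2\theta$, the two claims bound the logarithm of the total distortion by
$$\frac D\theta+\gamma m\le\frac{3D}\theta+\frac{4Dk}{L\theta^3}.$$
This is at most $\eta$ by (2).

**Privacy.** Fix a deterministic adversary that names person $j$. Let $P$ be the law of the transcript in either experiment. Let $Q$ be its law when the curator omits person $j$ from $\mathrm{err}$, while still counting $j$'s strikes as usual. The law $Q$ is the same for both experiments.

Condition on the earlier rounds. They determine the active set and the function $F$. If $j$ is retired, the round has the same law under $P$ and $Q$. If $j$ is active, the two posteriors are related as in Lemma 3.3, where $a(v)$ indicates that $v$ differs from the input in row $j$. In that case $a(v)\ne a(v')$ implies $v_j\ne v'_j$, so $j$ receives a strike.

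Let $\chi_i$ indicate that $j$ receives a strike in round $i$, so that $\sum_i\chi_i\le s$. Since $s\le2L$, we have $12\beta\le(\varepsilon/2)/(14\sqrt{sL})$. By Lemmas 3.3 and 3.1, $P$ and $Q$ are $(\varepsilon/2,\delta/3)$-close. The triangle inequality completes the proof. ∎

## 5 Low-Sensitivity Queries and Optimality

### 5.1 Answering Queries

A query $q:\mathcal X^n\to\mathbb R$ has *sensitivity 1* if its values on adjacent databases differ by at most 1.

**Corollary 5.1.** *Let $0<\varepsilon,\delta\le1$, $0<\xi\le1/2$ and $1\le d\le\sqrt{k/L}$. There is an $(\varepsilon,\delta)$-differentially private curator for $k$ adaptively chosen sensitivity-1 queries on linked databases, with the following guarantee. If all databases fit their models, then each answer has error*
$$O\big((kdL^2)^{1/3}\log(1/\xi)/\varepsilon\big)$$
*with probability at least $1-\xi-\delta$.*

*Proof.* Let $M_i$ round the query down to an integer, add discrete Laplace noise of scale $1/\gamma$, and clamp the result to the range of the rounded query. Apply Theorem 4.1 with $\eta=1$. The condition on $d$ gives $dL\le(kdL^2)^{1/3}$, so we may take $1/\gamma=O((kdL^2)^{1/3}/\varepsilon)$. ∎

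### 5.2 A Matching Lower Bound

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that*
$$0<\varepsilon\le1,\qquad k\ge C,\qquad 0<\delta\le(\varepsilon/k)^2,\qquad C\ln k\le d\le\sqrt{k/(CL)}.$$
*Then there are $n\ge c\,(kdL^2)^{1/3}/\varepsilon$ and a set $V\subseteq\{0,1\}^n$ with $|V|\le e^d$ for which the following task has no $(\varepsilon,\delta)$-differentially private algorithm. Given an $n\times k$ table whose columns all lie in $V$, estimate the number of ones in each column to within $n/5$, with probability at least $9/10$ per column.*

So in this range, Corollary 5.1 with constant $\xi$ is optimal up to a constant factor. The same then holds for Theorem 4.1 with constant $\eta$.

*Proof.* Set
$$r=\lfloor d/21\rfloor,\qquad N=\big\lfloor(kr/16L)^{1/3}\big\rfloor,\qquad g=\lfloor L/8\varepsilon\rfloor,\qquad n=gN.$$
For large $C$ we have $L\ge8$, $N\ge400r$, $N+1\le k\le e^r$ and $k\ge100$. Also $n$ is as large as claimed.

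We build tables with $N$ rows and repeat each row $g$ times. By group privacy, an $(\varepsilon,\delta)$-differentially private algorithm is then $(\varepsilon_0,\delta_0)$-differentially private in these $N$ rows, where $\varepsilon_0\le L/8$ and $\delta_0\le\delta(3/\delta)^{1/8}/\varepsilon\le1/k$.

**The columns.** For $z\in[0,N]$, let $P_z$ be the product distribution on $\{0,1\}^N$ with means
$$p_j(z)=\frac1{1+e^{(j-z)/r}}.$$
A typical sample is a run of ones, then a random stretch of length about $r$, then a run of zeros. For $t\in\{0,\dots,N\}$, define
$$b_t(x)=\prod_{j:\ x_j\ne\mathbf 1[j\le t]}e^{-(|j-t|-1)/r}.$$
Then $P_z(x)\le b_{\lfloor z\rfloor}(x)$, and
$$\sum_x\sqrt{b_t(x)}=\prod_j\big(1+e^{-(|j-t|-1)/2r}\big)\le e^{9r}.$$
Let $V$ consist of the $g$-fold repetitions of the vectors $x$ with $\max_tb_t(x)\ge e^{-22r}$. The last display gives $|V|\le(N+1)e^{20r}\le e^d$. It also shows that, for every $z$, a sample from $P_z$ falls outside $V$ with probability at most $e^{-2r}$.

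Draw $z_1,\dots,z_k$ independently and uniformly from $[0,N]$, and draw column $i$, written $(x_{ij})_j$, from $P_{z_i}$. Suppose that an algorithm solves the task. Let $f_i\in\{0,1\}$ indicate that its $i$-th estimate exceeds $n/2$, and let
$$S_j=\sum_i f_i\cdot\big(x_{ij}-p_j(z_i)\big).$$

**Accuracy makes some $S_j$ large.** Let $\psi_i(z)=\mathbb E[f_i\mid z_i=z]$. The expected number of ones under $P_0$ is at most $r$, and the expected number of zeros under $P_N$ is at most $r+1$. By Markov's inequality, each exceeds $N/4$ with probability at most $1/50$. All columns lie in $V$ except with probability $ke^{-2r}\le1/100$. Hence $\psi_i(N)-\psi_i(0)\ge1/2$.

Differentiating $P_z$ gives
$$\psi_i'(z)=\frac1r\sum_j\mathbb E\big[f_i\cdot(x_{ij}-p_j(z))\mid z_i=z\big].$$
Averaging over $z$ and summing over $i$, we obtain $\sum_j\mathbb E[S_j]\ge kr/2N$. Fix $j$ with $\mathbb E[S_j]\ge kr/2N^2$.

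**Privacy makes it small.** Define $S_j'$ in the same way, but compute the $f_i$ on the table with row $j$ replaced by zeros. Given the $z_i$, these $f_i$ are independent of row $j$. Since $p_j(1-p_j)=rp_j'$, we have $\mathbb E[p_j(z_i)(1-p_j(z_i))]\le r/N$. So for $0<\lambda\le1$,
$$\mathbb E[e^{\lambda S_j'}]\le\prod_i\mathbb E\big[1+\lambda^2p_j(z_i)(1-p_j(z_i))\big]\le e^{\lambda^2kr/N}.$$
By privacy, $\Pr[\lambda S_j>u]\le e^{\varepsilon_0+\lambda^2kr/N-u}+\delta_0$ for every $u$. Also $\lambda S_j\le k$. Integrating the tail gives
$$\lambda\,\mathbb E[S_j]\le\varepsilon_0+\lambda^2kr/N+1+k\delta_0.$$
Taking $\lambda=1/4N$ yields $kr/(16N^3)\le L/8+2$. But the left side is at least $L\ge8$, a contradiction. ∎

### 5.3 Linking Is Needed

In the original experiment of [7], the adversary may alter a different row in each round. No cube-root law holds there, even for $d=\ln(n+1)$.

To see this, take any binary table and sort each column. The columns now lie in a set of size $n+1$, their sums are unchanged, and altering one original row alters at most one entry of each sorted column. So a curator that is private against this stronger adversary would privately answer $k$ unrestricted one-way marginals. For constant $\varepsilon$ and $\delta=o(1/n)$, that requires error $\tilde\Omega(\min\{n,\sqrt k\})$ [4].

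## 6 Learning Many Concepts

**The Setup.** Let $H$ be a class of functions from a finite domain $X$ to $\{0,1\}$. Person $j$ has a feature $u_j\in X$. In round $i$, each person supplies a new label and the learner publishes a hypothesis $h_i\in H$. Adjacent inputs differ in one person's feature and in all of that person's labels. The labels may be chosen adaptively, as in Section 3.1. The input is *realizable* if, in each round $i$, there is $c_i\in H$ such that person $j$'s label is $c_i(u_j)$ for all $j$.

**Overview and Challenges.** If the features were public, we could use the labelings by $H$ as a model and apply Theorem 4.1 to the exponential mechanism [17]. That mechanism measures distances between hypotheses on the sample. When the features are private, these distances depend on every person in every round.

We therefore measure distances with public weights $w$ on $X$, and correct the weights as we go. Weights that are too high on a region make the audit samples disagree there, so each audit halves the weights where they disagree. Weights that are too low can produce an inaccurate hypothesis. A noisy test detects this and triggers a *repair*, which doubles the relevant weights. One potential function bounds both the strikes and the repairs.

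**Notation.** For $v,v'\in H$, let $v\oplus v'\subseteq X$ be the set on which they differ. Strikes are now given to points of $X$. A point is active until it has $s$ strikes, and a person is active while their feature is. For $B\subseteq X$, let $w(B)$ be the total weight of the active points in $B$, and let $S(B)$ be the number of active people with features in $B$. Let $\mathrm{err}(v)$ be the number of active people whom $v$ mislabels in the current round.

> **Audited Learning**$(\alpha,\xi,\varepsilon,\delta)$
>
> Set $D=\ln(8k|H|/\xi)$, $s=\lceil L+16\ln|X|/\alpha\rceil$, $\beta=\varepsilon/(500\sqrt{sL})$ and $\theta=\beta\alpha n/(800D)$. Initialize $w(u)=n/|X|$ for all $u\in X$.
>
> For $i=1,\dots,k$:
>
> 1. For $y,v\in H$, let $\rho(v)\propto e^{-\beta\,\mathrm{err}(v)}$ and $F(y,v)=e^{-\beta\,w(y\oplus v)/8}$. Run $\mathsf{Draw}(\rho,F,\theta)$, obtaining $y$ and possibly $v,v'$.
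> 2. Let $z=\beta(\mathrm{err}(y)-3\alpha n/8)$. With probability $e^z/(1+e^z)$, announce a repair and publish a fresh sample $v''\sim\rho^y$.
> 3. Output $h_i=v''$ if there was a repair, and $h_i=y$ otherwise.
> 4. If there was an audit, halve $w$ on $v\oplus v'$. If there was a repair, double $w$ on $y\oplus v''$. Finally, if there was an audit, give a strike to each active point of $v\oplus v'$.
> 5. If there have been $s$ repairs, stop, and output a fixed hypothesis in all later rounds.
>
> **Figure 2: Audited Learning**

**Theorem 6.1.** *There is an absolute constant $C$ such that the following holds. Let $0<\alpha,\varepsilon\le1$ and $0<\delta\le\xi<1$, let $D$ and $s$ be as in Figure 2, and suppose that*
$$n\ \ge\ C\cdot\frac{D\sqrt L}{\alpha\varepsilon}\cdot s^{1/6}\max\{k,s\}^{1/3}.$$

1. *On realizable inputs, with probability at least $1-\xi$, every $h_i$ mislabels at most $\alpha n$ people. If the features are also drawn i.i.d. from a distribution, then with probability at least $1-2\xi$, every $h_i$ has error at most $2\alpha$ on that distribution.*
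2. *The learner is $(\varepsilon,\delta)$-differentially private on all inputs.*

The learner takes $\mathrm{poly}(n,|H|,|X|)$ arithmetic operations per round. Bun, Nissim and Stemmer [3, Corollary 4.6] show that learning $k$ thresholds requires $\tilde\Omega(k^{1/3})$ examples, for constant accuracy and $\varepsilon$ and small $\delta$. A domain of size polynomial in $k$ suffices for their argument, so the exponent of $k$ is optimal. We do not know whether the dependence on $\log|X|$ and $\alpha$ is optimal.

*Proof of Theorem 6.1.* For $C=400000$, the hypothesis gives $\theta\ge1$ and $\theta^3\ge k/s$. We will use the identity $D/\beta=\alpha n/(800\theta)$.

**Accuracy.** For the analysis, imagine that $v$, $v'$ and $v''$ are drawn in every round, and are published only when the algorithm calls for them.

**Claim 6.2.** *With probability at least $1-\xi$, there are at most $2k/\theta^2+L$ audits, and the following hold in every executed round, with $S$ and $w$ evaluated at the start of the round.*

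*(a) $S(v\oplus v')\le w(v\oplus v')/4+4D/\beta$.*

*(b) $\mathrm{err}(v'')+w(y\oplus v'')/8\le\alpha n/400$.*

*(c) If there is a repair, then $\mathrm{err}(y)\ge\alpha n/4$. If there is none, then $\mathrm{err}(y)\le\alpha n/2$.*

*Proof.* The number $A$ of audits satisfies $\mathbb E[e^A]\le e^{2k/\theta^2}$. So the bound on $A$ fails with probability at most $e^{-L}\le\xi/3$. Now fix a round and condition on the past.

(a) Since $\mathrm{err}(c_i)=0$, we have $\mathbb E_\rho[e^{\beta\,\mathrm{err}/2}]\le|H|$. By the triangle inequality for $w$, we have $e^{-\beta w(v\oplus v')/8}\le F(y,v)/F(y,v')$. Hence, given $y$,
$$\mathbb E\Big[e^{\beta\,\mathrm{err}(v')/2-\beta w(v\oplus v')/8}\Big]\le\mathbb E_{v\sim\rho}[F(y,v)]\cdot\mathbb E_{v'\sim\rho^y}\Big[\frac{e^{\beta\,\mathrm{err}(v')/2}}{F(y,v')}\Big]=\mathbb E_\rho\big[e^{\beta\,\mathrm{err}/2}\big]\le|H|.$$
By Markov's inequality, except with probability $2|H|e^{-D}=\xi/4k$, both
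$$\mathrm{err}(v)\le2D/\beta\qquad\text{and}\qquad\mathrm{err}(v')\le w(v\oplus v')/4+2D/\beta.$$
Then (a) follows from $S(v\oplus v')\le\mathrm{err}(v)+\mathrm{err}(v')$.

(b) Let $G(y,v)=\mathrm{err}(v)+w(y\oplus v)/8$ and $T_y=\sum_ve^{-\beta G(y,v)}$. Then $K_\rho(y)\propto T_y^{1/\theta}$. Since $T_{c_i}\ge1$, we have $K_\rho(y)\le T_y^{1/\theta}$. As $\theta\ge1$, a pair $(y,v'')$ has probability
$$K_\rho(y)\,\rho^y(v'')\le\big(T_y\,\rho^y(v'')\big)^{1/\theta}=e^{-\beta G(y,v'')/\theta}.$$
So $G(y,v'')$ exceeds $2D\theta/\beta=\alpha n/400$ with probability at most $|H|^2e^{-2D}\le\xi/8k$.

(c) This fails with probability at most $e^{-\beta\alpha n/8}=e^{-100D\theta}\le\xi/8k$.

The total failure probability is at most $\xi/3+\xi/4+\xi/8+\xi/8<\xi$. ∎

**Claim 6.3.** *On the event of Claim 6.2, there are fewer than $s$ repairs, and at most $\alpha n/8$ people are retired.*

*Proof.* Consider the potential
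$$\Psi=\sum_{u\text{ active}}\Big(S(u)\ln\frac{S(u)}{w(u)}-S(u)+w(u)\Big),$$
with $0\ln0=0$. Each term is nonnegative, so retiring points never increases $\Psi$. Initially $\Psi\le n\ln|X|$.

Halving $w$ on $B=v\oplus v'$ changes $\Psi$ by $S(B)\ln2-w(B)/2$. By (a), $w(B)/2\ge2S(B)-8D/\beta$. So the change is at most $-S(B)+8D/\beta$. Here $S(B)$ is the number of people whose feature receives a strike.

Doubling $w$ on $B=y\oplus v''$ changes $\Psi$ by $w(B)-S(B)\ln2$. By (b), $w(B)\le\alpha n/50$, and a preceding halving only lowers this. By (b) and (c),
$$S(B)\ge\mathrm{err}(y)-\mathrm{err}(v'')\ge\alpha n/4-\alpha n/400.$$
So each repair lowers $\Psi$ by at least $\alpha n/8$.

Let $J$ be the total number of strikes received by people, and let $R$ be the number of repairs. Since $\Psi\ge0$,
$$J+\frac{\alpha n}8R\ \le\ n\ln|X|+\frac{8D}\beta\Big(\frac{2k}{\theta^2}+L\Big)\ \le\ \frac{s\alpha n}{16}+\frac{s\alpha n}{50}+\frac{s\alpha n}{100}\ <\ \frac{s\alpha n}8.$$
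Hence $R<s$, and at most $J/s\le\alpha n/8$ people are retired. ∎

So the learner never stops early. By (b) and (c), each $h_i$ mislabels at most $\alpha n/2$ active people, and hence at most $\alpha n$ people in all.

For i.i.d. features, consider two members of $H$ that disagree with probability more than $2\alpha$. By the Chernoff bound, they disagree on at most $\alpha n$ examples with probability at most $e^{-\alpha n/4}$. Since $\alpha n\ge800D$, a union bound over all $|H|^2$ pairs costs at most $\xi$.

**Privacy.** Fix person $j$. Let $P$ be the law of the transcript, and let $Q$ be its law when person $j$ is omitted from $\mathrm{err}$, with the parameter $n$ unchanged. Adjacent inputs give the same $Q$. The weights, the strikes and the function $F$ are determined by the transcript. Let $a(v)$ indicate that person $j$ is active and is mislabeled by $v$. We treat Steps 1 and 2 as separate steps in Lemma 3.1, with $b=12\beta$.

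For Step 1, let $\chi$ indicate that there is an audit and $a(v)\ne a(v')$. This gives the active point $u_j$ a strike, so it happens at most $s$ times. Lemma 3.3 supplies the required bounds.

For Step 2, let $\chi$ indicate a repair, which also happens at most $s$ times. Let $f$ be the probability of a repair under $Q$. Including person $j$ raises $z$ by $\beta a(y)$. If there is no repair, the loss has absolute value
$$\ln\big(1+f(e^{\beta a(y)}-1)\big)\le2\beta f.$$
If there is a repair, the announcement contributes at most $\beta$ in absolute value. The sample $v''$ contributes at most $2\beta$, as in the proof of Lemma 3.3. Thus $|Z|\le3\beta$ and $\mathbb E_Q[Z^2]\le4\beta^2f^2+9\beta^2f\le b^2f$.

Altogether $\sum\chi\le2s$, and $12\beta\le(\varepsilon/2)/(14\sqrt{2sL})$. By Lemma 3.1, $P$ and $Q$ are $(\varepsilon/2,\delta/3)$-close. The triangle inequality completes the proof. ∎

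## References

[1] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, 2013.

[2] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

[3] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. In *ITCS*, 2016. arXiv:1511.08552.

[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[5] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[7] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

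[8] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[9] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[11] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[12] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

[13] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[14] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

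[16] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[18] C. Peikert, a. shelat, and A. Smith. Lower bounds for collusion-secure fingerprinting. In *SODA*, 2003.

[19] A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. In *STOC*, 2010.

[20] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

## A Additional Related Work

Charging each person only for the steps that involve them, and removing people whose budget is spent, are established ideas. They appear in the private set cover algorithm of Gupta et al. [10], the threshold monitor of Kaplan, Mansour and Stemmer [13], and the individual filters of Feldman and Zrnic [9]. Cohen and Lyu [5] charge only for outputs that land in a designated target set. Limiting the weight placed on any one person is also the concern of Boosting for People [7].

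In our setting, a person's influence on a round depends on everyone else's data. Our contribution is the audited draw, which makes the total influence small for an arbitrary pure private mechanism and provides a private way to find who bears it.

Using an assumption about the data for accuracy alone, while keeping privacy unconditional, goes back to work on restricted sensitivity and Lipschitz extensions [1, 14]. The power mean in Definition 3.2 can be viewed as a smoothed Lipschitz extension of $\ln M(y\mid\cdot)$. The posterior $\rho$ is an exponential mechanism [17]. The doubling and halving updates in Section 6 are those of Winnow [15]. The potential and the use of a noisy test to trigger updates follow private multiplicative weights [11].

The exponent $1/3$ comes from the fingerprinting code of Boneh and Shaw [2], which underlies the lower bound in [3]. Peikert, shelat and Smith [18] showed that the cubic length of that code cannot be improved. Theorem 5.2 replaces its sharp thresholds by transitions of width about $d$. The analysis follows the correlation arguments of [8, 16], and uses group privacy as in [20] to obtain the dependence on $\delta$.

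## B Composition, Continued

*Proof of Lemma 3.1.* Let $\lambda=2L/\varepsilon$ and $\kappa=L/s\le1$. Let $u$ be either $\lambda+1$ or $-\lambda$. Then $1\le|u|\le2\lambda$, and so
$$u^2b^2\le\frac{16}{196}\,\kappa\le\frac{\kappa}{4e}.$$
In particular, $|uZ_t|\le1$ and $|Z_t|\le1$.

Condition on a prefix $o_{<t}$, take all expectations under $Q$, and let $p=\Pr_Q[\chi_t=1]$. We have $\mathbb E[e^{Z_t}]=1$, and $|e^z-1-z|\le z^2$ for $|z|\le1$. It follows that $|\mathbb E[Z_t]|\le\mathbb E[Z_t^2]$. This is the observation of [7] that the expected privacy loss is of second order. Therefore
$$\mathbb E[e^{uZ_t}]\le1+(|u|+u^2)\,\mathbb E[Z_t^2]\le1+2u^2b^2p.$$
Since $e^{uZ_t}\ge1/e$ and $1-e^{-\kappa}\ge\kappa/2$,
$$\mathbb E\big[e^{uZ_t-\kappa\chi_t}\big]=\mathbb E[e^{uZ_t}]-(1-e^{-\kappa})\,\mathbb E[e^{uZ_t}\chi_t]\le1+2u^2b^2p-\frac{\kappa p}{2e}\le1.$$

Let $Z=\sum_tZ_t=\ln(P/Q)$. Multiplying over all steps and using $\sum_t\chi_t\le s$, we get $\mathbb E_Q[e^{uZ}]\le e^{\kappa s}=e^L$. By Markov's inequality,
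$$\Pr_P[Z>\varepsilon]\le e^{-\lambda\varepsilon}\,\mathbb E_Q[e^{(\lambda+1)Z}]\le e^{-L},\qquad \Pr_Q[Z<-\varepsilon]\le e^{-\lambda\varepsilon}\,\mathbb E_Q[e^{-\lambda Z}]\le e^{-L}.$$
For any event $B$, the first bound gives $P(B)\le e^\varepsilon Q(B)+e^{-L}$. The second gives the same inequality with $P$ and $Q$ exchanged. ∎
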